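# A short proof that one step of Iterative Thresholding and K residual Means contracts on noiseless sparse signals

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A dictionary is a matrix $\Phi=(\phi_1\dots\phi_K)\in\mathbb R^{d\times K}$ with unit norm columns, called atoms. A signal is $S$-sparse in $\Phi$ if it is a combination of $S$ atoms. Such representations help to restore noisy or incomplete data, but usually the dictionary must first be learned from examples.

The alternating schemes favoured for this task, such as K-SVD, [1], are easy to run and hard to analyse; see [2] for guarantees for two related schemes. For Iterative Thresholding and K residual Means (ITKrM), Schnass proved local convergence in [3]. Pali, Schnass and Steinicke, [4, Theorem III.1], then stated that one iteration improves an incoherent estimate of moderate operator norm in two regimes: within distance of order $1/\sqrt{\log K}$ of $\Phi$, down to a limiting precision, and further away if the cross Gram matrix is diagonally dominant. The closest proof we know is that of Pali and Schnass, [5], which also admits noise and approximate sparsity.

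Here we give a short, self-contained proof of the theorem of [4], in its setting of noiseless, exactly sparse signals with balanced coefficients. We obtain the contraction factor $1/2$ from $N\gtrsim K\log K$ signals, where [4] asks for $N\gtrsim S^2K\log K$.

In two places we follow the formulation in [5] rather than the print of [4]: the distance is not squared, and the dominance condition contains the operator norm of the generating dictionary instead of that of the estimate. Both corrections are needed. The appendix shows that the statement is false if either is undone.

## II. ITKrM and the signal model

We write $P(\Psi_I)$ for the orthogonal projection onto the span of the atoms of $\Psi$ indexed by $I$, and $Q(\Psi_I)=\mathbb I-P(\Psi_I)$. One iteration of ITKrM is described in Table I.

> **Table I. One iteration of ITKrM**, with input $\Psi$, $S$ and $y_1,\dots,y_N$.
>
> - Let $I^t_n$ consist of $S$ indices $j$ with largest $|\langle\psi_j,y_n\rangle|$.
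> - Form $u_k=\sum_{n:\,k\in I_n^t}\operatorname{sign}(\langle\psi_k,y_n\rangle)\,[Q(\Psi_{I^t_n})+P(\psi_k)]\,y_n$.
> - Return the dictionary $\bar\Psi$ with atoms $\bar\psi_k=u_k/\|u_k\|_2$.

The estimate $\Psi$ is fixed, $K\ge2$, and the training signals are independent copies of

$$y=\Phi x,\qquad x(i)=\sigma(i)\,c(p(i)).\tag{1}$$

Here $p$ is a uniform permutation, $\sigma$ is an independent Rademacher sequence, $c(1)\ge\dots\ge c(S)>0$, and $c(i)=0$ for $i>S$. The support $I$ of $x$ is thus a uniform $S$-element set.

Balanced coefficients means that $\gamma=c(1)/c(S)$ is of constant order. We keep track of $\gamma$ and assume only $\gamma\le K$. Rescaling the signals does not change $\bar\Psi$, so we take $c(1)=1$. Then $1/\gamma\le|x(i)|\le1$ on $I$, and $\|y\|_2\le S$.

The distance $d(\Psi,\Phi)$ is the minimum of $\max_k\|\psi_k-\phi_k\|_2$ over reorderings and sign changes. We arrange $\Psi$ so that the minimum is attained and all $\alpha_k:=\langle\phi_k,\psi_k\rangle$ are non-negative, and set

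$$\varepsilon=d(\Psi,\Phi),\qquad \alpha=\min_k\alpha_k=1-\varepsilon^2/2,$$

$$\mu(\Psi)=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|,\qquad\hat\mu=\max_{i\ne j}|\langle\phi_i,\psi_j\rangle|.$$

The analysis in [3], [5] splits $u_k$ into the errors of thresholding, the difference between the residuals computed with $\Psi$ and with $\Phi$, and an ideal update computed with $\Phi$. To reach large distances, [4], [5] use Freedman's inequality and theorems on the conditioning of random subdictionaries, [6], [7]. The latter rest in turn on decoupling and matrix concentration.

We keep the idea of substituting the true supports and signs for the estimated ones, but never compare projections for two dictionaries. Instead we use that the vectors $w_i:=\phi_i-\alpha_i\psi_i$ satisfy

$$w_i\perp\psi_i,\qquad\|w_i\|_2\le\varepsilon,\qquad Q(\Psi_I)\phi_i=Q(\Psi_I)w_i\quad\text{for }i\in I.\tag{2}$$

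As a result, the centred sum of residuals is a single martingale with steps of length at most $\varepsilon$. Its bias involves only the *average* of $P(\Psi_I)$, which Gram–Schmidt controls without any bound on singular values.

## III. Contraction of ITKrM

In [4] the limiting precision $d_{\min}$ is an unspecified function of $N$, $\mu(\Phi)$ and $\|\Phi\|_{2,2}$. Ours does not depend on $N$. If $\|\Phi\|_{2,2}^2\le K/S$, let

$$d_{\min}=K^6\exp\left(-\frac1{(200\gamma)^2\rho}\right),\qquad\rho=\min\Big\{S\mu(\Phi)^2,\ \mu(\Phi)+\frac SK\|\Phi\|_{2,2}^2\Big\},$$

with $d_{\min}=0$ for $\rho=0$. Otherwise let $d_{\min}=\infty$.

**Theorem III.1.** *Let the signals follow* (1), *let $\varepsilon=d(\Psi,\Phi)>0$, and suppose that*

$$\mu(\Psi)\le\frac1{32\log K}\qquad\text{and}\qquad\|\Psi\|_{2,2}^2\le\frac K{512\,S\log K}.\tag{3}$$

*Suppose also that one of the following holds:*

1) $d_{\min}\le\varepsilon\le\varepsilon_0:=1/(600\gamma\sqrt{\log K})$;

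2) $\varepsilon\ge K^{-2}$ *and* $\alpha\ge600\gamma\max\{\hat\mu\log K,\ \|\Phi\|_{2,2}\sqrt{S\log K/K}\}$.

*Then $d(\bar\Psi,\Phi)<\frac12\,d(\Psi,\Phi)$, except with probability at most*

$$3K\exp\left(-\frac N{1600\gamma^2K}\right)+K^{-\lceil N\varepsilon/(120\gamma K)\rceil}.\tag{4}$$

*For $N\ge3200\gamma^2K\log K$ this is at most $4/K$.*

Since $\|\Psi\|_{2,2}\ge1$, condition (3) forces $K>4000$ and $S\le K/2$, which we use freely. In particular $\varepsilon_0\ge K^{-2}$, so case 2) admits every distance above $\varepsilon_0$.

For constant $\gamma$ and $\|\Phi\|_{2,2}^2\le K/S$, the precision $d_{\min}$ is below any prescribed power of $1/K$ once $\rho\log K$ is small enough. This includes the sparsity range $S\lesssim\mu(\Phi)^{-2}/\log K$ of [5].

If $\|\Phi\|_{2,2}\lesssim\|\Psi\|_{2,2}$, case 2) also gives the condition as printed in [4]. This applies whenever $\|\Phi\|^2_{2,2}\lesssim K/d$, because $\|\Psi\|^2_{2,2}\ge K/d$.

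## IV. Proof of the contraction

The hypotheses of the theorem are in force throughout. We use Markov's inequality, Gershgorin's theorem, the binomial Chernoff bound and Maclaurin's inequality. The last says that $\mathbb E\prod_{i\in I}a_i\le(\frac1K\sum_ia_i)^S$ for $a_1,\dots,a_K\ge0$ and a uniform $S$-element set $I$.

### A. Thresholding

Let $b_j$ be the vector $\Phi^\star\psi_j$ with its $j$-th entry set to zero, so that

$$\langle\psi_j,y\rangle=\alpha_jx(j)+\langle b_j,x\rangle.\tag{5}$$

Put

$$\beta=\frac{\alpha}{60\gamma},\qquad m=\lceil\log(K^5/\varepsilon)\rceil\le\log(K^6/\varepsilon),\qquad s=\min\{m,S\}.$$

The two cases of the theorem enter only through the following common consequence.

**Lemma IV.1.** *For every $j$ and every set $J$ of at most $s$ indices,*

$$\sum_{i\in J}|b_j(i)|\le\beta\qquad\text{and}\qquad\|b_j\|_2\sqrt{Sm/K}\le\beta.$$

*Proof.* In case 2) this follows from $m\le8\log K$, $|b_j(i)|\le\hat\mu$ and $\|b_j\|_2\le\|\Phi\|_{2,2}$.

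In case 1) put $\theta=1/(200\gamma)$ and $\mu=\mu(\Phi)$. As $\alpha\ge0.9$, we have $3\theta\le\beta$. From $\varepsilon\ge d_{\min}$ we get $m\rho\le\theta^2$. Whichever term attains the minimum in $\rho$, this gives $s\mu\le\min\{\sqrt{mS}\,\mu,\ m\mu\}\le\theta$. Since $z^2\log(K^6/z)$ increases on $(0,1]$, we also have $\varepsilon^2m\le8\varepsilon_0^2\log K\le\theta^2$.

Now write $\psi_j=\phi_j+(\psi_j-\phi_j)$. Gershgorin's theorem gives $\|\Phi_J\|_{2,2}^2\le1+s\mu\le2$, so

$$\sum_{i\in J}|b_j(i)|\le s\mu+\sqrt s\,\|\Phi_J\|_{2,2}\,\varepsilon\le3\theta.$$

Similarly,

$$\|b_j\|_2\le\min\{\sqrt K\mu,\|\Phi\|_{2,2}\}+\varepsilon\|\Phi\|_{2,2}\le(\sqrt\rho+\varepsilon)\sqrt{\frac KS}\le2\theta\sqrt{\frac K{Sm}}.\qquad\square$$

Call a signal *good* if $|\langle b_j,x\rangle|\le3\beta=\alpha/(20\gamma)$ for all $j$, and *bad* otherwise. Since $\alpha_j|x(j)|\ge\alpha/\gamma$ on $I$, equation (5) shows that a good signal satisfies

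$$I^t=I\qquad\text{and}\qquad\left|\frac{\langle\psi_k,y\rangle}{\alpha_kx(k)}-1\right|\le\frac1{20}\quad\text{for all }k\in I.\tag{6}$$

The next proof treats the largest terms of a Rademacher sum separately, a classical device, see [8].

**Lemma IV.2.** *A signal is bad with probability at most $2\varepsilon K^{-4}$.*

*Proof.* If $S\le m$, every signal is good by Lemma IV.1. Otherwise fix $j$. The $m$ entries of $b_j$ largest in modulus contribute at most $\beta$ to $|\langle b_j,x\rangle|$. Setting them to zero leaves a vector $b$ with $\|b\|_\infty\le\beta/m$.

Take $\lambda=m/\beta$. Averaging over the signs, and then using Maclaurin's inequality and $\cosh z\le1+z^2$ for $|z|\le1$, we get

$$\mathbb E\,e^{\pm\lambda\langle b,x\rangle}\le\mathbb E\prod_{i\in I}\cosh(\lambda b(i))\le\Big(1+\frac{\lambda^2\|b\|_2^2}K\Big)^S\le e^m.$$

Hence $\mathbb P(|\langle b,x\rangle|>2\beta)\le2e^{-m}\le2\varepsilon K^{-5}$. Sum over $j$. $\square$

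### B. The average projection

Revealing a random support one index at a time is a standard way to bound sums of coherences, see for instance [9]. We apply it to the Gram–Schmidt process.

**Lemma IV.3.** *Let $M_k=\mathbb E[P(\Psi_I)\mid k\in I]$. Then $\|M_kv\|_2\le\|v\|_2/20$ for all $v\perp\psi_k$.*

*Proof.* Let $\tau=1/(32\log K)$. Put $i_1=k$ and draw $i_2,\dots,i_S$ uniformly without replacement from the other indices. Write $J_\ell=\{i_1,\dots,i_\ell\}$, $P_\ell=P(\Psi_{J_\ell})$ and $Q_\ell=\mathbb I-P_\ell$.

Let $T$ be the first $\ell\le S$ at which some $j\notin J_\ell$ has $\|P_\ell\psi_j\|_2^2>\tau$, and let $T=\infty$ if there is none. Since $\|P_1\psi_j\|_2^2\le\tau^2$ for $j\ne k$, we have $T\ge2$.

For a unit vector $v$ and $2\le\ell\le\min\{T,S\}$, Gram–Schmidt gives

$$D_\ell(v):=\|P_\ell v\|_2^2-\|P_{\ell-1}v\|_2^2=\frac{\langle Q_{\ell-1}v,\psi_{i_\ell}\rangle^2}{\|Q_{\ell-1}\psi_{i_\ell}\|_2^2}\le2\langle Q_{\ell-1}v,\psi_{i_\ell}\rangle^2,$$

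because the denominator is at least $1-\tau$. Set $D_\ell(v)=0$ for $\ell>T$. The earlier draws determine whether $\ell\le T$, and given them, $i_\ell$ is uniform on at least $K/2$ indices. So by (3),

$$\mathbb E[D_\ell(v)\mid i_1,\dots,i_{\ell-1}]\le\frac{4\|\Psi\|_{2,2}^2}K\le\frac\tau{4S}.\tag{7}$$

We next show that $T$ is rarely finite. Fix $j$. If $\ell\le T$ and $j\notin J_\ell$, then $j$ and $i_\ell$ are distinct and lie outside $J_{\ell-1}$. Therefore

$$|\langle Q_{\ell-1}\psi_j,\psi_{i_\ell}\rangle|\le\mu(\Psi)+\|P_{\ell-1}\psi_j\|_2\,\|P_{\ell-1}\psi_{i_\ell}\|_2\le2\tau.$$

Thus $Z_\ell:=\mathbf 1_{\{j\notin J_\ell\}}D_\ell(\psi_j)/(8\tau^2)$ lies in $[0,1]$, and by (7) its conditional mean is at most $(\log K)/S$. Successive conditioning and $e^z\le1+2z$ on $[0,1]$ yield $\mathbb E\exp(\sum_{\ell=2}^SZ_\ell)\le K^2$.

If $j$ causes the stop at time $T$, then

$$\sum_{\ell=2}^S Z_\ell\ge\frac{\tau-\tau^2}{8\tau^2}=4\log K-\frac18.$$

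By Markov's inequality this has probability at most $2K^{-2}$. Summing over $j$ gives $\mathbb P(T<\infty)\le2/K$.

For a unit vector $v\perp\psi_k$ we have $P_1v=0$, and so

$$\langle v,M_kv\rangle=\mathbb E\|P_Sv\|_2^2\le\sum_{\ell=2}^S\mathbb ED_\ell(v)+\mathbb P(T<\infty)\le\frac\tau4+\frac2K\le\frac1{20}.$$

The matrix $M_k$ is positive semidefinite and fixes $\psi_k$. It therefore leaves $\psi_k^\perp$ invariant and has norm at most $1/20$ there. $\square$

### C. The atom update

We need Azuma's inequality for vectors, in the form due to Pinelis, [10]. We include a proof for completeness.

**Lemma IV.4.** *If $\xi_1,\dots,\xi_R\in\mathbb R^d$ are martingale differences of norm at most $\varepsilon$, then $\mathbb P(\|\sum_\ell\xi_\ell\|_2\ge h)\le2\exp(-h^2/(2R\varepsilon^2))$ for all $h>0$.*

*Proof.* The function $z\mapsto\cosh(\lambda\sqrt z)$ has non-negative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. If $v$ is a partial sum and $\xi$ the next step, then $\|v+\xi\|_2^2\le\|v\|_2^2+\varepsilon^2+2\langle v,\xi\rangle$. The right side lies between $(\|v\|_2-\varepsilon)^2$ and $(\|v\|_2+\varepsilon)^2$, and its conditional mean is their midpoint.

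By convexity, the conditional mean of $\cosh(\lambda\|v+\xi\|_2)$ is at most the average of the two endpoint values, which is $\cosh(\lambda\|v\|_2)\cosh(\lambda\varepsilon)$. Hence $\mathbb E\cosh(\lambda\|\sum_\ell\xi_\ell\|_2)\le e^{R\lambda^2\varepsilon^2/2}$. Apply Markov's inequality with $\lambda=h/(R\varepsilon^2)$. $\square$

*Proof of Theorem III.1.* Let $N_k$ be the number of signals with $k\in I_n$, and put

$$A_k=\sum_{n:\,k\in I_n}|x_n(k)|\ge\frac{N_k}\gamma,\qquad r_k=\sum_{n:\,k\in I_n}\sigma_n(k)\,Q(\Psi_{I_n})y_n.$$

By Chernoff's bound, $N_k\ge NS/(2K)$ for all $k$, except with probability at most $Ke^{-NS/(8K)}$.

*The residuals.* Fix $k$ and condition on $p_n(k)$ and $\sigma_n(k)$ for all $n$. This fixes $N_k$ and $A_k$. For $k\in I_n$, (2) gives

$$\begin{aligned}&\sigma_n(k)Q(\Psi_{I_n})y_n-|x_n(k)|\,(w_k-M_kw_k)\\&\qquad=|x_n(k)|\,[M_k-P(\Psi_{I_n})]w_k+\sum_{i\in I_n\setminus\{k\}}\sigma_n(k)x_n(i)\,Q(\Psi_{I_n})w_i.\end{aligned}$$

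Go through these signals in turn, revealing first $p_n$ and then the remaining signs on $I_n$ one by one. The $S$ terms on the right are then martingale differences. Each has norm at most $\varepsilon$; for the first, note that $M_k$ and $P(\Psi_{I_n})$ both lie between $0$ and $\mathbb I$. Lemma IV.4 with $R=SN_k$ shows that

$$\|r_k-A_k(w_k-M_kw_k)\|_2\le A_k\varepsilon/20,\tag{8}$$

except with conditional probability at most $2\exp(-N_k/(800\gamma^2S))$. When $N_k\ge NS/(2K)$, this is at most $2\exp(-N/(1600\gamma^2K))$.

*The bad signals.* Let $B$ be their number and $q=\lceil N\varepsilon/(120\gamma K)\rceil$. By Lemma IV.2,

$$\mathbb P(B\ge q)\le\binom Nq\Big(\frac{2\varepsilon}{K^4}\Big)^q\le\Big(\frac{240e\gamma}{K^3}\Big)^q\le K^{-q}.$$

So, outside an event of probability at most (4), every $k$ satisfies (8) and

$$3SB<\frac{NS\varepsilon}{40\gamma K}\le\frac{A_k\varepsilon}{20}.\tag{9}$$

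*The new atom.* By (6), a good signal contributes nothing to $u_k$ if $k\notin I_n$. If $k\in I_n$, it contributes

$$\sigma_n(k)Q(\Psi_{I_n})y_n+(1+\eta_n)|x_n(k)|\,\alpha_k\psi_k\qquad\text{with }|\eta_n|\le1/20.$$

Using the same description with $\eta_n=0$ for a bad signal causes an error of norm at most $3S$. Indeed, the expression above then has norm at most $S+1$, while the true contribution is zero or a signed orthogonal projection of $y_n$.

Summing over $n$, we find $\eta$ with $|\eta|\le1/20$ such that

$$\|u_k-r_k-(1+\eta)A_k\alpha_k\psi_k\|_2\le3SB.$$

Insert $\alpha_k\psi_k=\phi_k-w_k$ and use (8), (9) and Lemma IV.3:

$$\Big\|\frac{u_k}{A_k}-(1+\eta)\phi_k\Big\|_2\le|\eta|\,\|w_k\|_2+\|M_kw_k\|_2+\frac\varepsilon{20}+\frac\varepsilon{20}\le\frac\varepsilon5.$$

A positive multiple of $u_k$ thus lies within $4\varepsilon/19<1$ of $\phi_k$. Normalising a non-zero vector at most doubles its distance to a unit vector, so $\|\bar\psi_k-\phi_k\|_2\le8\varepsilon/19<\varepsilon/2$. $\square$

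## V. Conclusion

For noiseless, exactly sparse signals, both contraction regimes of ITKrM follow from one estimate on the cross Gram matrix, a bound on an average projection and Azuma's inequality. As in [4], the result concerns a single iteration. We have not shown that $\bar\Psi$ again satisfies (3), and we have not treated the noisy model of [5].

## Appendix. Why the two corrections are needed

This appendix is not used in the proof. Let $K\to\infty$, $L=\log K$, $N\ge K\log K$ and $c(1)=\dots=c(S)=1$. Take an orthonormal basis $e_1,\dots,e_K,z_2,\dots,z_K,f$ of $\mathbb R^{2K}$, a set $G\subseteq\{2,\dots,K\}$ and numbers $a,\nu,\omega\in(0,1]$. Define

$$\phi_i=\sqrt{1-\nu^2}\,e_i+\nu f\quad(i\in G),\qquad\phi_i=e_i\quad(i\notin G),$$

$$\psi_1=\sqrt{1-\omega^2}\,e_1+\omega f,\qquad\psi_i=ae_i+\sqrt{1-a^2}\,z_i\quad(i\ge2).$$

Then $\Psi$ is orthonormal, $\mu(\Phi)=\nu^2$, $\|\Phi\|_{2,2}^2\le1+\nu^2|G|$ and $\hat\mu=\omega\nu$. In both examples below $S\to\infty$, while $S$ and $1/a$ are bounded by powers of $L$. In particular (3) holds for large $K$.

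Call a signal *misleading* if $1\notin I$ and $\omega|\langle f,y\rangle|>a$. Such a signal has $1\in I^t$, since $|\langle\psi_j,y\rangle|\le a$ for $j\ge2$.

Any signal with $1\in I^t$ contributes to $u_1$ the vector

$$\operatorname{sign}(\langle\psi_1,y\rangle)\Big(y-\sum_{j\in I^t\setminus\{1\}}P(\psi_j)y\Big).$$

Its $e_i$-coordinate has modulus at most $|x(i)|$. Its $f$-coordinate is always at least $-S$, is non-negative if $1\notin I$, and is at least $a$ if the signal is misleading.

Suppose that a signal is misleading with probability $\pi=K^{-o(1)}$. By Chernoff's bound, with probability tending to one there are at least $\pi N/2$ misleading signals and all $N_i\le2NS/K$. In that event $\langle f,u_1\rangle\ge a\pi N/2-2NS^2/K$ and $|\langle e_i,u_1\rangle|\le2NS/K$. Consequently

$$\max_i|\langle\phi_i,\bar\psi_1\rangle|\le\nu+K^{-1+o(1)}.\tag{10}$$

**The distance in case 1) cannot be squared.** Take

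$$a=1,\quad\nu=L^{-3/5},\quad S=\lceil2L^{14/15}\rceil,\quad|G|=\lceil K/L\rceil,\quad L^{-1/3}\le\omega\le1/2.$$

A signal with $I\subseteq G$ and equal signs is misleading, because $\omega\nu S\ge2$. So $\pi\ge(4L)^{-S}=K^{-o(1)}$, and (10) gives $d(\bar\Psi,\Phi)\to\sqrt2$ in probability.

However, $\varepsilon$ is of order $\omega$, so $\omega=L^{-1/3}$ gives $\varepsilon^2=o(1/\sqrt{\log K})$. The same $\Phi$ serves for all larger $\omega$ up to $1/2$. Hence $d_{\min}$ could rescue the squared version only by making case 1) empty for this $\Phi$.

**In case 2), $\|\Phi\|_{2,2}$ cannot be replaced by $\|\Psi\|_{2,2}$.** Take

$$a=L^{-1},\quad\nu=L^{-3},\quad S=\lceil L^4\rceil,\quad G=\{2,\dots,K\},\quad\omega=1/2.$$

A signal is misleading if $1\notin I$ and $|\sum_{i\in I}\sigma(i)|>2L^2$. By the central limit theorem, $\pi$ is bounded away from zero. Both $\hat\mu L$ and $\|\Psi\|_{2,2}\sqrt{SL/K}$ are negligible against $\alpha\sim1/L$, so the printed dominance condition holds with any constant. Yet the right side of (10) is smaller than $\alpha$, so the distance increases.

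In both examples $\mu(\Phi)+S\|\Phi\|_{2,2}^2/K=o(1/\log K)$. The generating dictionaries are therefore well behaved, and their $d_{\min}$ decays faster than any power of $1/K$.

## References

[1] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Transactions on Signal Processing*, vol. 54, no. 11, pp. 4311–4322, 2006.

[2] S. Ruetz and K. Schnass, "Convergence of alternating minimisation algorithms for dictionary learning," *arXiv:2304.01768*, 2023.

[3] K. Schnass, "Convergence radius and sample complexity of ITKM algorithms for dictionary learning," *Applied and Computational Harmonic Analysis*, vol. 45, no. 1, pp. 22–58, 2018.

[4] M.-C. Pali, K. Schnass, and A. Steinicke, "Relaxed contractivity conditions for dictionary learning via Iterative Thresholding and K residual Means," extended abstract, 2019.

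[5] M.-C. Pali and K. Schnass, "Dictionary learning - from local towards global and adaptive," *arXiv:1804.07101*, revised version.

[6] J. Tropp, "On the conditioning of random subdictionaries," *Applied and Computational Harmonic Analysis*, vol. 25, no. 1, pp. 1–24, 2008.

[7] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statistics and Probability Letters*, vol. 82, pp. 1479–1487, 2012.

[8] S. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, vol. 109, no. 2, pp. 517–522, 1990.

[9] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *arXiv:1506.06345*, 2015.

[10] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.
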